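\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hid}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\FS}{\mathrm{FS}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\True}{\mathtt{T}}
\newcommand{\False}{\mathtt{F}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\unit}{\mathbf{1}_{\sS}}
\newcommand{\ent}{\mathrm{ent}}

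\begin{document}

\title[Privacy against an observer that knows the system is finite-state]{Privacy Against an Observer That Knows the System Is Finite-State Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In \emph{synthesis with privacy}, a reactive system has to satisfy a specification, and an observer from which some signals are hidden should be unable to evaluate a secret. Kupferman, Leshkowitz, and Shamash Halevy proved that for LTL the problem is 2EXPTIME-complete when the observer knows the specification, and that the privacy of a given transducer can be checked in EXPSPACE when the observer knows the transducer. They also described an observer whose knowledge lies between the two: she knows that the system is \emph{some} finite-state transducer that realizes the specification.

We show that neither algorithm extends to this observer, at any complexity. There is a fixed LTL safety property of the inputs such that it is undecidable whether a given transducer hides it, already when the specification is trivial and a single input signal is hidden. For the same secret and a given LTL specification, synthesis and bounded synthesis are undecidable too. We prove that all three problems are recursively enumerable, so they are $\Sigma^0_1$-complete. The lower bounds persist when the observer knows only that the system belongs to some countable class that includes the transducers, such as the computable strategies. When the specification is trivial, the outputs are visible, and the secret is a nontrivial $\omega$-regular safety property of the inputs, all such classes induce the same notion of privacy. If, in addition, all inputs are hidden, then privacy amounts to an entropy inequality and is decidable.
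\end{abstract}

\maketitle

\section{Introduction}

A \emph{synthesis} algorithm turns a specification into a reactive system that satisfies it in every environment \cite{PR89}. Whoever watches the system run may learn facts that its users prefer to keep \emph{private}. How much she learns depends on what she sees and on what she knows in advance. In work on opacity, the intruder is usually assumed either to know the controller \cite{DDM10} or to be unaware of it. Recently, Cui et al.\ studied an intruder that considers all supervisors consistent with her observations, and reduced the enforcement of opacity to a safety game \cite{CMGY26}. In HyperLTL, privacy is expressed by comparing computations of the system with each other. There, synthesis is undecidable in general \cite{FHLST20}, yet a given finite-state system can be checked \cite{CFKMRS14}.

Kupferman, Leshkowitz, and Shamash Halevy \cite{KLS25}, continuing \cite{KL22}, suggested a framework in which different kinds of prior knowledge are easy to compare. A system over input signals $I$ and output signals $O$ has to realize a specification $\varphi$. The signals in a set $\Hid\subseteq I\cup O$ are hidden, and the remaining ones should never determine the truth value of a \emph{secret} $\psi$. For LTL, they proved that synthesis is 2EXPTIME-complete, whether or not the observer knows $\varphi$. For an observer that knows the transducer $\T$ itself, they gave an EXPSPACE procedure for checking that $\T$ hides $\psi$.

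In Section~6.2 of their paper, they point out that an observer that knows $\varphi$ can reason further. She can discard every computation that is not generated by some transducer that realizes $\varphi$. Since transducers are finite-state, we call her the \emph{$\FS$-observer}. She is the natural adversary when the specification is public and the implementation is not. It is shown in \cite{KLS25} that she is stronger than an observer that uses only the fact that the computation satisfies $\varphi$. No algorithm for her is given, and it is left open whether the two observers can differ on a specification that is not inherently vacuous.

In this paper we study the $\FS$-observer. Her knowledge is useful even when the specification is $\True$. Consider a device with one hidden input and one visible output, and the secret ``the input is never high twice in a row''. A deterministic device cannot emit more sequences than it receives, so the outputs it produces on inputs that satisfy the secret form a set of measure zero. There are only countably many transducers. Hence, almost every output sequence tells the observer with certainty that the secret is false, although she has no idea which device she is watching. A similar argument answers the question about vacuity (Example~\ref{exa vac}).

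The $\FS$-observer knows more than an observer that knows $\varphi$, and less than one that knows $\T$. Against each of these two, a given transducer can be checked in EXPSPACE. Our main result is that against the $\FS$-observer, \emph{checking a given transducer is undecidable}. This holds for the specification $\True$, one hidden input, three visible inputs, one visible output, and one fixed secret, which is an LTL safety property of the inputs. In particular, this form of privacy is not expressible in HyperLTL, or in any other logic with decidable model checking. For the same secret and a given LTL specification, synthesis and bounded synthesis are undecidable as well. The lower bounds remain valid when the observer considers any countable class of strategies that includes the transducers. For example, it suffices that she knows that the system is a deterministic program.

We also determine how undecidable the problems are. The definition asks that for every infinite observation there be suitable transducers, which gives only a $\Pi^1_1$ upper bound. We prove a compactness lemma, which implies that against the $\FS$-observer all three problems are recursively enumerable, for all $\omega$-regular specifications and secrets. Thus, they are $\Sigma^0_1$-complete.

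Finally, we take a closer look at the setting of the lower bound: a trivial specification, visible outputs, and a secret that is a nontrivial $\omega$-regular safety property of the inputs. We show that there, all the countable classes above induce the same notion of privacy. We also show that visible inputs are necessary for undecidability there. When all inputs are hidden, a transducer hides the secret iff the entropy of its outputs is at most that of the secret.

The closest work we know is on \emph{$\omega$-explorable automata} \cite{HIK24}, which builds on population control \cite{BDGGG19}. There, countably many on-line strategies should jointly resolve the nondeterminism of an automaton, and for safety automata the problem is EXPTIME-complete. In our terms, the choices of these strategies are hidden outputs. A hidden input behaves differently, as it lets a single strategy maintain many explanations of the same observation. Quantification over finite-state objects is also known to make monadic second-order logic undecidable, already for ultimately periodic sets \cite{BDGPS20}, but that result has the full logic at its disposal.

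Our reduction borrows its outline from the undecidability of initial-value universality for one-counter nets \cite{ABHT20}. The environment repeatedly writes alleged computations of a counter machine, errors in either direction are rewarded, and a finite initial resource suffices iff the machine halts. Two tools of that proof are unavailable to us. An accepting sink is too generous, since a transducer can hard-wire a prefix that leads to it. Also, nondeterministic guesses are not free, since each of them increases the number of explanations. We use instead a secret for which, on correct computations, the number of allowed hidden inputs is \emph{exactly} the number of outputs to be explained. A strategy then has to distribute the inputs evenly among the outputs, and it cannot do so on-line when the encoded numbers are large. This step is reminiscent of Hedlund's theorem that surjective block maps are balanced \cite{Hed69}.

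\section{Preliminaries}

\subsection{Strategies and transducers}
Let $I$ and $O$ be disjoint finite sets of signals. A \emph{strategy} is a function $f:(2^I)^+\to 2^O$. Its \emph{computation} on $i_0i_1\cdots\in(2^I)^\omega$ is the word whose $t$-th letter is $i_t\cup f(i_0\cdots i_t)$. We write $L(f)$ for the set of its computations, and say that $f$ \emph{realizes} a language $L$ if $L(f)\subseteq L$. A \emph{transducer} is a strategy implemented by a deterministic finite-state machine, which reads an input letter, updates its state, and emits the label of the new state. By storing the output in the state, we may let it depend on the transition taken. We identify the values of a single signal with $0$ and $1$.

\subsection{Automata and LTL}
Specifications and secrets are given by LTL formulas or deterministic parity automata (DPWs), and $L_\varphi$ is the language of $\varphi$. A \emph{safety automaton} is a deterministic finite automaton with a partial transition function, which accepts an infinite word iff its run does not get stuck. A \emph{component} of such an automaton is a maximal strongly connected part that has at least one transition. For a finite word $u$, the \emph{residual} $u^{-1}L$ is $\{w: uw\in L\}$.

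We use the following classical facts about an $\omega$-regular language $L$ \cite{BL69,Tho90}. It has finitely many residuals, and if it is not empty, it contains a word $uv^\omega$. There is a morphism $\mu$ from nonempty words to a finite semigroup such that membership of $uv_1v_2\cdots$ in $L$ depends only on $u$ and on $\mu(v_1),\mu(v_2),\ldots$. Lastly, if a strategy realizes $L$, then so does a transducer, and it is decidable whether this is the case.

\subsection{Observers}
Let $\Hid\subseteq I\cup O$ be the set of \emph{hidden} signals and $\V=(I\cup O)\setminus\Hid$. The restriction $w|_\V$ of a computation $w$ to $\V$ is its \emph{observation}. We describe the prior knowledge of an observer by the set $K$ of computations she considers possible. A transducer $\T$ \emph{$\Hid$-hides $\psi$ relative to $K$} if
\[
L(\T)|_\V\ \subseteq\ (K\cap L_\psi)|_\V\ \cap\ (K\setminus L_\psi)|_\V .
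\]
The observer that knows the specification has $K=L_\varphi$, and the one that knows the transducer has $K=L(\T)$. For LTL, both conditions are containments in nondeterministic B\"uchi automata of exponential size, so they can be checked in EXPSPACE.

For a class $\F$ of strategies, the \emph{$\F$-observer} is the one with
\[
K=K^\F_\varphi=\bigcup\{L(f): f\in\F\text{ and $f$ realizes }\varphi\}.
\]
Let $\FS$ be the class of transducers. If $\T$ realizes $\varphi$, then $L(\T)\subseteq K^\FS_\varphi\subseteq L_\varphi$. A class is \emph{admissible} if, for all $I$ and $O$, it is countable and contains $\FS$.

A strategy that realizes $\varphi$ is a \emph{positive explanation} of an observation if it has a computation with this observation that satisfies $\psi$. It is a \emph{negative explanation} if it has such a computation that violates $\psi$. Thus, $\T$ hides $\psi$ from the $\F$-observer iff each of its observations has a positive and a negative explanation in $\F$.

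The \emph{checking} problem asks, given $\varphi$, $\psi$, $\Hid$, and $\T$, whether $\T$ realizes $\varphi$ and $\Hid$-hides $\psi$ from the $\F$-observer. The \emph{synthesis} problem asks, given $\varphi$, $\psi$, and $\Hid$, whether such a transducer exists. In \emph{bounded synthesis}, a bound on its number of states is given too.

\begin{exa}\label{exa vac}
Let $I=\{i\}$, $O=\{o,q\}$, $\Hid=\{o\}$, and $\varphi=q$. Take the secret $\psi=G(o\leftrightarrow Xi)$, which is used in \cite[Section~5]{KLS25} in the study of certificates. Every transducer that realizes $\varphi$ hides $\psi$ relative to $L_\varphi$, since $o$ can be filled in so as to satisfy or to violate $\psi$. On the other hand, a strategy satisfies $\psi$ on only two input sequences, as $\psi$ dictates every input but the first. So only countably many input sequences occur in observations with a positive explanation in $\FS$, and no transducer hides $\psi$ from the $\FS$-observer.

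The specification is atomic, and is realized by some but not all transducers. It is therefore not open equivalent to $\True$ or $\False$, and is not inherently vacuous \cite{FKSV08}. This answers the question in \cite[Section~6.2]{KLS25}. In fact, no $\omega$-regular strengthening of $\varphi$ accounts for the gap, as $K^\FS_\varphi$ contains all the ultimately periodic words in $L_\varphi$. \qed
\end{exa}

\section{Checking Privacy Against the $\FS$-Observer}

In this section we show that the checking problem is $\Sigma^0_1$-complete. For the upper bound, we approximate $K^\FS_\varphi$ from below by $\omega$-regular languages and argue that one approximation suffices. The argument is in the spirit of the profinite methods used for boundedness properties of infinite words \cite{Skr14}.

\begin{lem}\label{compact}
Consider $\omega$-regular languages $Z_1\subseteq Z_2\subseteq\cdots$. Write $u\sim u'$ if $u^{-1}Z_n=u'^{-1}Z_n$ for all $n$, and assume that $\sim$ has finite index. If an $\omega$-regular language $R$ is contained in $\bigcup_n Z_n$, then $R\subseteq Z_n$ for some $n$.
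\end{lem}

\begin{proof}
Adding the complement of $R$ to every $Z_n$ keeps the index finite, so we may assume that $R$ contains all words. Suppose that for every $n$ there is a word $u_nv_n^\omega\notin Z_n$. Two of the words $u_nv_n^j$ are equivalent, so after extending $u_n$ and taking a power of $v_n$, we have $u_nv_n\sim u_n$. Infinitely many $u_n$ are equivalent to the same word $u$. Since $\sim$ is a right congruence, for these $n$ we have $uv_n\sim u$ and $uv_n^\omega\notin Z_n$.

Let $\mu_k$ be a morphism for $Z_k$ as in Section~2.2. By repeatedly passing to infinite subsets, choose among these indices $n_1<n_2<\cdots$ such that $\mu_k(v_{n_j})=\mu_k(v_{n_k})$ whenever $j\geq k$. Let $w=uv_{n_1}v_{n_2}\cdots$. For every $k$, we have $uv_{n_1}\cdots v_{n_{k-1}}\sim u$, and so
\[
w\in Z_k\iff uv_{n_k}v_{n_{k+1}}\cdots\in Z_k\iff uv_{n_k}^\omega\in Z_k .
\]
The last statement is false, as $Z_k\subseteq Z_{n_k}$. Hence $w\notin\bigcup_kZ_k$, a contradiction.
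\end{proof}

\begin{lem}\label{re}
For specifications and secrets given by LTL formulas or DPWs, the checking problem for the $\FS$-observer is recursively enumerable.
\end{lem}

\begin{proof}
Consider an $\omega$-regular language $L$ over $2^{I\cup O}$. A finite word $u$ is \emph{viable} for $L$ if $v^{-1}L$ is realizable for every prefix $v$ of $u$, including $\epsilon$ and $u$. Let $K_n(L)$ be the set of words $uw$ such that $u$ is viable and $w$ is a computation of a transducer with at most $n$ states that realizes $u^{-1}L$. Viability and residuals can be read from the run of a DPW for $L$, and there are finitely many transducers with at most $n$ states. So $K_n(L)$ is effectively $\omega$-regular.

We claim that $K^\FS_\varphi=\bigcup_nK_n(L_\varphi)$. One inclusion follows by taking $u=\epsilon$. For the other, let $uw\in K_n(L_\varphi)$, with $w$ generated by $\U$. Consider a transducer that follows $u$ as long as the inputs agree with it, and then runs $\U$. If the inputs deviate after a proper prefix $v$ of $u$, it runs, starting with the deviating input, a transducer that realizes $v^{-1}L_\varphi$. This transducer realizes $\varphi$ and generates $uw$.

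Next, we compute residuals. All prefixes of words in $K^\FS_\varphi$ are viable, so if $u$ is not viable, then $u^{-1}K_n(L_\varphi)=\varnothing$. If $u$ is viable, then $u^{-1}K_n(L_\varphi)=K_n(u^{-1}L_\varphi)$. This is immediate from the definition, except when the $n$-state transducer starts before the end of $u$. In that case, we take its state at the end of $u$ as a new initial state.

Let $Z_n=(K_n(L_\varphi)\cap L_\psi)|_\V$. By the above, the residuals $v^{-1}Z_n$, for all $n$ together, are determined by the set
\[
\{\langle u^{-1}L_\varphi,\,u^{-1}L_\psi\rangle : u\text{ is viable and }u|_\V=v\},
\]
which has finitely many possible values. Thus, Lemma~\ref{compact} applies with $R=L(\T)|_\V$, and it applies also with $\neg\psi$ in place of $\psi$. It follows that $\T$ hides $\psi$ from the $\FS$-observer iff it hides $\psi$ relative to $K_n(L_\varphi)$ for some $n$. For each $n$ this is decidable, and so is whether $\T$ realizes $\varphi$.
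\end{proof}

\begin{rem}[The class of all strategies]
If $\F$ is the uncountable class of all strategies, then $K^\F_\varphi$ consists of the words in $L_\varphi$ all of whose prefixes are viable. Indeed, a strategy can follow such a word forever and handle deviations as above. This language is $\omega$-regular, so checking and synthesis are then decidable.
\end{rem}

\subsection{From counting to explanations}\label{sec coding}

We need a way to construct positive explanations. Assume that $\Hid\subseteq I$, and let $\Gamma$, $\Lambda$, and $\Delta$ be the sets of assignments to the visible inputs, the hidden inputs, and the outputs. Let $\A$ be a safety automaton over $\Gamma\times\Lambda$, with states $Q$ and transition function $\delta$. For $\gamma\in\Gamma$, define a $Q\times Q$ matrix by
\[
W_\gamma(q,q')=|\{h\in\Lambda:\delta(q,\gamma,h)=q'\}|.
\]
Let $\G$ be a safety automaton over $\Gamma\times\Delta$, with transition function $\eta$. A \emph{stock} for $\G$ assigns to each state $s$ of $\G$ a nonzero row vector $x_s\in\Nat^Q$, such that for all $s$ and $\gamma$, in every coordinate,
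\[
x_sW_\gamma\ \geq\sum_{y\,:\,\eta(s,\gamma,y)\text{ is defined}}x_{\eta(s,\gamma,y)} .
\]
Intuitively, $x_s(q)$ counts hidden histories that explain the observation so far and lead $\A$ to $q$. The inequality says that they have enough extensions to serve all the possible next outputs. The following lemma is a variant of the constructions of finite-state codes in symbolic dynamics \cite{Par77,ACH83,LM95}.

\begin{lem}\label{coding}
Consider a stock for $\G$ and a state $s_0$ of $\G$. There is a finite set of transducers with the following property. For every word $\langle z,y\rangle$ that $\G$ accepts from $s_0$, one of them outputs $y$ on an input $\langle z,h\rangle$ that $\A$ accepts from some state $q$ with $x_{s_0}(q)>0$.
\end{lem}

\begin{proof}
A \emph{token} is a triple $\langle s,q,j\rangle$ with $1\leq j\leq x_s(q)$. Fix $s$, $\gamma$, and $q'$. In coordinate $q'$, the left-hand side of the inequality counts the pairs of a token $t=\langle s,q,j\rangle$ and a letter $h$ with $\delta(q,\gamma,h)=q'$. The right-hand side counts the pairs of a letter $y$ and a token $t'=\langle \eta(s,\gamma,y),q',j'\rangle$. Fix an injection from the latter pairs to the former.

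The states of our transducers are the tokens and a sink. If the injection maps $\langle y,t'\rangle$ to $\langle t,h\rangle$, then on input $\langle\gamma,h\rangle$, the state $t$ outputs $y$ and moves to $t'$. This is well defined, since $t$, $\gamma$, and $h$ determine $s$ and $q'$. All other transitions lead to the sink. We take one transducer for each initial token of the form $\langle s_0,q,j\rangle$.

Consider a finite prefix of $\langle z,y\rangle$, and let $s$ be the state that $\G$ reaches on it. As $x_s\neq0$, there is a token with first component $s$. Following the injections backwards from it, we get an initial token $\langle s_0,q,j\rangle$ and a finite hidden word. On this word the transducer outputs the prefix of $y$, and the run of $\A$ from $q$ does not get stuck. There are finitely many initial tokens, so the claim follows by K\"onig's lemma.
\end{proof}

\subsection{Checking a fixed secret is undecidable}\label{sec hard}

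We use one hidden input $h$ and one visible output $y$. Three visible inputs encode seven \emph{commands}, one of which has two codes. The commands $a$ and $b$ are \emph{quiet}, and the commands $\bar a,\bar b,c,d$, and $\#$ are \emph{loud}.

\smallskip\noindent\textbf{The secret.}
Let $\A$ be the following safety automaton, with initial state $\sS$. Each entry lists the successors for $h=0$ and for $h=1$, and a dash marks a missing transition. Note that $\A$ never gets stuck when $h=0$.
\[
\begin{array}{c|ccccccc}
 & a & \bar a & b & \bar b & c & d & \#\\ \hline
\sS & \sS,- & \sS,\sS & \sS,- & \sS,\sS & \sS,\sP & \sS,\sS & \sS,\sS\\
\sP & \sP,- & \sP,\sP & \sP,\sP & \sP,\sP & \sP',\sP' & \sP,\sN & \sS,\sS\\
\sN & \sN,- & \sN,\sN & \sN,- & \sN,- & \sN',\sN' & \sN,\sN & \sS,\sS\\
\sP' & \sP',- & \sP',- & \sP',- & \sP',\sP' & \sE,\sE & \sP',\sP' & \sS,\sS\\
\sN' & \sN',\sN' & \sN',\sN' & \sN',- & \sN',\sN' & \sE,\sE & \sN',\sN' & \sS,\sS\\
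\sE & \sE,- & \sE,\sE & \sE,- & \sE,\sE & \sE,\sE & \sE,\sE & \sS,\sS
\end{array}
\]
The secret $\psi_0$ states that $h=0$ in position $0$, and that $\A$ accepts the inputs from position $1$ on. The command in position $0$ plays no role, and command sequences below start in position $1$.

To express $\psi_0$ in LTL, let $\sigma_{q,q'}$ be the disjunction of the input letters that lead from $q$ to $q'$ and whose command is not $\#$. With $\mathsf{W}$ denoting weak until, let
\[
\theta_q=\sigma_{q,q}\ \mathsf{W}\ \Big(\#\vee\bigvee_{q'\text{ below }q}(\sigma_{q,q'}\wedge X\theta_{q'})\Big),
\]
where ``below'' refers to the rows of the table. Only $\#$ moves upwards in the table, so $\theta_q$ states that the run from $q$ does not get stuck before the next $\#$, if any. Hence,
\[
\psi_0=\neg h\wedge X\big(\theta_\sS\wedge G(\#\rightarrow X\theta_\sS)\big).
\]

\smallskip\noindent\textbf{The transducer.}
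We reduce from the halting problem for deterministic two-counter machines started with empty counters, using the usual encoding of configurations by numbers \cite{Min67,Con72}. Let $\M$ have instructions $0,\ldots,\ell-1$, with $0$ being initial. If after $t$ steps $\M$ is in instruction $i$ with counter values $v_1$ and $v_2$, let $n_{t+1}=i+\ell\cdot2^{v_1}3^{v_2}5^t$. The sequence $n_1,n_2,\ldots$ is finite if $\M$ halts, and is unbounded otherwise.

Write such a number as $6\ell k+s$, where $s=i+\ell s'$ and $0\leq s'<6$. The residue $s$ determines the instruction and which counters are zero. Unless $i$ is a halting instruction, $s$ thus determines the next instruction $i'$ and a factor $\kappa\in\{5,10,15,\frac52,\frac53\}$ such that the next number is $i'+\ell\kappa(6k+s')$. The factors $\frac52$ and $\frac53$ occur only when $s'$ is divisible by $2$ and by $3$, respectively. So for each non-halting residue $s$, we can compute $p_s,q_s\in\Nat$ such that the partial function $g(6\ell k+s)=p_sk+q_s$ satisfies $n_{j+1}=g(n_j)$. On halting residues, $g$ is undefined.

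Let $\bA=aa\bar a\bar a$ and $\bB=bb\bar b\bar b$. A \emph{round} is a word
\[
cd\,u_1\ cd\,u_2\ \cdots\ cd\,u_r\ \#
\]
in which $r\geq2$, the first block $u_1$ is $\bB^{n_1}$, the last block $u_r$ is in $\bA^*$, and every other block is in $\bA^s\bB^{q_s}(\bA^{6\ell}\bB^{p_s})^*$ for a non-halting residue $s$. Let $\alpha_j$ and $\beta_j$ be the numbers of copies of $\bA$ and $\bB$ in $u_j$. Then $\beta_1=n_1$, $\beta_r=0$, and $\beta_j=g(\alpha_j)$ for $1<j<r$. The round is \emph{honest} if $\alpha_{j+1}=\beta_j$ for all $j<r$. Whenever $n_k$ is defined, there is an honest round $\rho_k$ with $k+1$ blocks, and its last block is $\bA^{n_k}$.

A finite command sequence is \emph{legal} if it is a prefix of a concatenation of rounds. The legal sequences form a regular language. The transducer $\T_\M$ outputs $0$ in position $0$. In every later position, it copies $h$ to $y$ if the current command is loud and the sequence of commands up to and including it is legal. Otherwise, it outputs $0$.

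\smallskip\noindent\textbf{Counting hidden inputs.}
Let $W_\gamma$ be the matrices of $\A$, as in Section~\ref{sec coding}. Let $\nu_\gamma$ be $1$ for quiet commands and $2$ for loud ones, and let $M_\gamma=W_\gamma/\nu_\gamma$. A product of the matrices $M_\gamma$ along a legal sequence thus counts allowed hidden words per output word of $\T_\M$. We name the coordinates of a vector by the states, and write $\unit$ for the unit vector of $\sS$. By the table, the matrices $M_\gamma$ act as follows.
\begin{itemize}
\item The command $a$ doubles $\sN'$, $\bar a$ halves $\sP'$, $b$ doubles $\sP$, and $\bar b$ halves $\sN$. They change no other coordinate.
\item The pair $cd$ maps $(\sS,\sP,\sN,\sP',\sN',\sE)$ to $(\sS/2,\ \sS/4,\ \sS/4,\ \sP,\ \sN,\ \sP'+\sN'+\sE)$.
\item The command $\#$ moves the sum of all coordinates to $\sS$.
\end{itemize}

\begin{lem}\label{flow}
Consider a round and an index $j\leq r$ such that $\alpha_{i+1}=\beta_i$ for all $i<j$. Starting from $\unit$ and multiplying by the matrices $M_\gamma$ up to the end of $u_j$, we get
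\[
\sS=2^{-j},\qquad \sP=2^{-j-1}4^{\beta_j},\qquad \sN=2^{-j-1}4^{-\beta_j},\qquad \sP'+\sN'+\sE=1-2^{1-j}.
\]
For $\beta=\max_{i\leq j}\beta_i$, all the entries met on the way are integer multiples of $2^{-j-1}4^{-\beta}$ and are at most $4^\beta$. Moreover, an honest round maps $\unit$ to $\unit$.
\end{lem}

\begin{proof}
The case $j=1$ is immediate. Assume the claim for $j$, and let $\alpha_{j+1}=\beta_j$. The next $cd$ sets $\sS=2^{-j-1}$, $\sP=\sN=2^{-j-2}$, and $\sE=1-2^{1-j}$, and moves the old values of $\sP$ and $\sN$ to $\sP'$ and $\sN'$. The copies of $\bB$ in $u_{j+1}$ give the stated values of $\sP$ and $\sN$. The copies of $\bA$ bring both $\sP'$ and $\sN'$ back to $2^{-j-1}$, so $\sP'+\sN'+\sE=1-2^{-j}$. Within a block, each coordinate is constant, is only doubled, or is only halved, which gives the bounds on the entries. Finally, in an honest round the claim applies to $j=r$, and as $\beta_r=0$, the sum of the coordinates before the $\#$ is $1$.
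\end{proof}

If $\M$ halts, then every round is either honest or has an error among its first few blocks. We show that the gain from the first error pays for everything that may be lost after it.

\begin{lem}\label{halts}
If $\M$ halts, then there is a finite set of transducers that contains a positive and a negative explanation of every observation of $\T_\M$, for the specification $\True$ and the secret $\psi_0$.
\end{lem}

\begin{proof}
The outputs of $\T_\M$ do not depend on the value of $h$ in position $0$, so $\T_\M$ itself is a negative explanation of all its observations. For positive explanations, we construct a stock.

Let $n_1,\ldots,n_k$ be the entire sequence, and let $e=\max\{k,n_1,\ldots,n_k\}$, $C=2^{3e+2}$, and $D=4^eC$. For $x\in\Nat^Q$, define, in each coordinate,
\[
F_\gamma(x)=\min\{D,\lfloor xM_\gamma\rfloor\}.
\]
For a finite command sequence $z$, let $F_z$ apply these maps in order. All these maps are monotone and fix $0$. We claim that $F_\rho(C\unit)\geq C\unit$ for every round $\rho$.

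Let $j$ be the least index with $j<r$ and $\alpha_{j+1}\neq\beta_j$, or let $j=r$ if $\rho$ is honest. Then $\beta_i=n_i$ for all $i\leq\min\{j,r-1\}$. Hence $j\leq e+1$, and $\beta_i\leq e$ for all $i\leq j$. By Lemma~\ref{flow} and the choice of $C$ and $D$, neither rounding nor truncation occurs up to the end of $u_j$, and the vector there is $C$ times the one in the lemma. If $\rho$ is honest, the $\#$ yields $C\unit$. Otherwise, after the next $cd$ we have
\[
\sP'=C2^{-j-1}4^{\beta_j},\qquad \sN'=C2^{-j-1}4^{-\beta_j},\qquad \sE=C(1-2^{1-j}).
\]
Within $u_{j+1}$, the coordinates evolve independently. If $\alpha_{j+1}<\beta_j$, then at its end $\sP'\geq C2^{1-j}$. If $\alpha_{j+1}>\beta_j$, then at its end $\sN'\geq\min\{D,C2^{1-j}\}=C2^{1-j}$. In both cases, $\sP'+\sN'+\sE\geq C$. If the next command is $\#$, we get $\sS\geq C$. If it is $c$, we get $\sE\geq C$, and $\sE$ does not decrease until the $\#$ moves it to $\sS$. This proves the claim.

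Every legal sequence $z$ extends to a concatenation of rounds, so the claim implies that $F_z(C\unit)\neq0$. Let $\G$ be the safety automaton that stores $F_z(C\unit)$, together with the state of a deterministic automaton for the legal sequences. It can read $\langle\gamma,y\rangle$ iff $\gamma$ keeps the sequence legal, and either $\gamma$ is loud or $y=0$. We keep only its reachable states, of which there are finitely many. As $xW_\gamma\geq\nu_\gamma F_\gamma(x)$, the stored vectors form a stock, and the initial one is supported on $\sS$.

Take the transducers given by Lemma~\ref{coding}. Let them output $0$ in position $0$, start working in position $1$, and output $0$ forever once the commands become illegal. Consider an observation of $\T_\M$. If all its command prefixes are legal, then $\G$ accepts it from position $1$ on, and one of the transducers explains it positively, with $h=0$ in position $0$. Otherwise, extend its longest legal part to a word that $\G$ accepts, take an explanation of this word, and use $h=0$ from the first illegal position on.
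\end{proof}

Assume now that $\M$ does not halt. Let $z^*=\rho_1\,\rho_1\rho_2\,\rho_1\rho_2\rho_3\cdots$, and fix a command for position $0$. For a strategy $f$, let $Y_f\subseteq\{0,1\}^\omega$ be the set of sequences that $f$ outputs in the loud positions of $z^*$, over all inputs that have these commands and satisfy $\psi_0$.

\begin{lem}\label{null}
If $\M$ does not halt, then for every strategy $f$, the set $Y_f$ has measure zero under the uniform distribution.
\end{lem}

\begin{proof}
Let $\xi$ be a uniformly random sequence of bits, indexed by the loud positions. Let $X_i$ be the number of hidden words, up to the end of the $i$-th round, that start with $0$, do not get $\A$ stuck, and make $f$ agree with $\xi$ in the loud positions. Then $X_0=1$, and if $\xi\in Y_f$, then $X_i\geq1$ for all $i$.

Every word counted in $X_i$ leaves $\A$ in $\sS$. Let $l$ be the number of loud commands in the next round. This round is honest, so by Lemma~\ref{flow}, each counted word has exactly $2^l$ extensions over it on which $\A$ does not get stuck. Each extension is counted in $X_{i+1}$ for exactly one of the $2^l$ values of the next bits of $\xi$. Thus, $X_0,X_1,\ldots$ is a nonnegative martingale. By the martingale convergence theorem, it converges almost surely to a finite limit. Being integer valued, it is almost surely eventually constant.

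Fix $n\geq1$, and choose $k$ with $4^{n_k}>n$. Assume that $X_i=n$ and that the next round is $\rho_k$. Take one of the counted words, and extend it up to the beginning of the last block of $\rho_k$, using $h=1$ on the $k$-th pair $cd$ and $h=0$ elsewhere. This leads $\A$ to $\sN'$. The rest of the round is $\bA^{n_k}\#$. It has $4n_k+1$ positions, of which $2n_k+1$ are loud, and from $\sN'$ all values of $h$ are allowed in all of them. The earlier outputs of $f$ do not depend on these values. By the pigeonhole principle, at least $2^{2n_k}=4^{n_k}>n$ extensions yield the same outputs in all the loud positions of the round.

Hence, whenever $X_i=n$ and the next round is $\rho_k$, we have $X_{i+1}\neq n$ with conditional probability at least $2^{-|\rho_k|}$. Since $\rho_k$ occurs infinitely often, the probability that the sequence is eventually equal to $n$ is zero. This holds for every $n\geq1$, so almost surely $X_i=0$ for some $i$.
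\end{proof}

\begin{thm}[Checking privacy]\label{check}
Given a transducer $\T$, a set $\Hid$ of hidden signals, and LTL formulas or DPWs $\varphi$ and $\psi$, deciding whether $\T$ realizes $\varphi$ and $\Hid$-hides $\psi$ from the $\FS$-observer is $\Sigma^0_1$-complete. For every admissible class $\F$, the problem for the $\F$-observer is $\Sigma^0_1$-hard already when $\varphi=\True$, $\psi=\psi_0$, and $\Hid=\{h\}$.
\end{thm}

\begin{proof}
Membership is Lemma~\ref{re}. If $\M$ halts, then by Lemma~\ref{halts} and since $\FS\subseteq\F$, the transducer $\T_\M$ hides $\psi_0$ from the $\F$-observer. If $\M$ does not halt, then by Lemma~\ref{null}, the countable union $\bigcup_{f\in\F}Y_f$ has measure zero. On the commands $z^*$, the transducer $\T_\M$ can output every sequence of bits in the loud positions. Almost all of these observations have no positive explanation in $\F$.
\end{proof}

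\section{Synthesis and Bounded Synthesis}

A synthesis algorithm chooses its own transducer, so it might hope to avoid those that are hard to check. We rule this out with a specification that dictates the behavior of the system only on inputs that violate the secret.

\begin{thm}[Synthesis with privacy]\label{synth}
For LTL formulas or DPWs, synthesis and bounded synthesis against the $\FS$-observer are $\Sigma^0_1$-complete. For every admissible class $\F$, both problems for the $\F$-observer are $\Sigma^0_1$-hard already for LTL safety specifications, the secret $\psi_0$, and $\Hid=\{h\}$.
\end{thm}

\begin{proof}
For membership, run the procedure of Lemma~\ref{re} on all candidate transducers in parallel.

For hardness, add visible output signals that encode a state of a complete deterministic automaton for the legal sequences. Let $\varphi_\M$ state that these signals spell the run of this automaton on the commands, and that if $h=1$ in position $0$, then $y$ is always as in $\T_\M$. With the new signals, both requirements are local, so $\varphi_\M$ is an LTL safety formula. It is realized by the transducer $\T'_\M$ that extends $\T_\M$ with the new outputs.

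Assume that $\M$ halts. Extend each transducer from Lemma~\ref{halts} with the new outputs, and let it behave as $\T'_\M$ when $h=1$ in position $0$. It now realizes $\varphi_\M$, and its values of $y$ on inputs that satisfy $\psi_0$ are unchanged. The new outputs are determined by the visible commands. So these transducers explain all the observations of $\T'_\M$ positively, and $\T'_\M$ explains them negatively. Thus, $\T'_\M$ is a solution.

Assume that $\M$ does not halt. A transducer that realizes $\varphi_\M$ can output every sequence of bits in the loud positions of $z^*$, using $h=1$ in position $0$. Apply Lemma~\ref{null} to the strategies in $\F$, ignoring their new outputs. As before, one of these observations has no positive explanation, so there is no solution.

For bounded synthesis, take the size of $\T'_\M$ as the bound.
\end{proof}

The same holds when $\Hid$ is chosen subject to a budget, as in \cite{KLS25}. For membership, go over all sets $\Hid$ that respect the budget. For hardness, let $h$ cost $0$, let all other signals cost $1$, and take the budget $0$.

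Decidability returns if the observer is told a bound on the size of the system. Let $\FS_n$ be the class of transducers with at most $n$ states. Then $K^{\FS_n}_\varphi$ is effectively $\omega$-regular, so checking is decidable for each $n$. There is, however, no way to tell in advance which $n$ is large enough.

\begin{cor}
Let $\varphi=\True$ and $\Hid=\{h\}$. Among the transducers $\T$ that hide $\psi_0$ from the $\FS_n$-observer for some $n$, the least such $n$ is not bounded by any computable function of the size of $\T$.
\end{cor}

\begin{proof}
By Lemmas~\ref{halts} and~\ref{null}, such an $n$ exists for $\T_\M$ iff $\M$ halts. Hiding is preserved when $n$ grows, so a computable bound would decide the halting problem.
\end{proof}

\section{When the Secret Is a Safety Property of the Inputs}

In this section we study the setting of the lower bound in Theorem~\ref{check}. First we show that the choice of the admissible class is immaterial there, and then that visible inputs are necessary for undecidability.

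\subsection{An observer that knows a countable class}

\begin{thm}\label{collapse}
Let $\varphi=\True$ and $\Hid\subseteq I$, and let $\psi$ be given by a safety automaton $\A$ over $2^I$. For every admissible class $\F$, a transducer $\T$ hides $\psi$ from the $\F$-observer iff it hides $\psi$ from the $\FS$-observer. In particular, in this setting checking is $\Sigma^0_1$-complete for every admissible class.
\end{thm}

\begin{proof}
One direction follows from $\FS\subseteq\F$. For the other, assume that $\T$ hides $\psi$ from the $\F$-observer, and let $w$ be the observation of a computation $\pi$ of $\T$.

As $w$ has a negative explanation, some finite hidden word $u$ gets $\A$ stuck along the visible inputs of $w$. Consider the transducer that prints the first $|u|$ outputs of $w$, and then continues as $\T$ does after $|u|$ steps of $\pi$. On $u$ followed by the remaining hidden inputs of $\pi$, it explains $w$ negatively.

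We turn to a positive explanation. Let $\G$ be a safety automaton for $L(\T)|_\V$, whose states also record the set of states that $\A$ can reach on the visible inputs read so far. Write $w=vw'$, where $w'$ is read inside a component $\G'$ of $\G$. Let $Y$ be the compact set of words that start with $v$ and then stay in $\G'$. The observations that a strategy explains positively form a closed set, as they are a continuous image of $L(\A)$. Countably many such sets cover $Y$. By the Baire category theorem, there are a strategy $f$ and a prefix $v'$ of a word in $Y$, with $|v'|\geq|v|$, such that $f$ positively explains all the words in $Y$ that start with $v'$.

For a finite observation $t$, let $x_t(q)$ be the number of hidden words with which $f$ generates $t$ and $\A$ reaches $q$. Then $x_tW_\gamma=\sum_yx_{t\langle\gamma,y\rangle}$. Call $t$ \emph{relevant} if it extends $v'$ inside $\G'$. For relevant $t$, we have $x_t\neq0$. For a state $s$ of $\G'$, let $B_s$ be the set of minimal vectors among the $x_t$ for relevant $t$ that lead to $s$. It is nonempty since $\G'$ is strongly connected, and it is finite by Dickson's lemma.

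Define a safety automaton with states $\langle s,x\rangle$, for $x\in B_s$. For each such state, fix a relevant $t$ that leads to $s$ and has $x_t=x$. If $\G'$ moves from $s$ to $s'$ on $\langle\gamma,y\rangle$, then move to $\langle s',x'\rangle$, for a fixed $x'\in B_{s'}$ with $x'\leq x_{t\langle\gamma,y\rangle}$. The second components form a stock.

Let $s$ be the state reached on $v$, and let $x\in B_s$. By Lemma~\ref{coding}, some transducer $\U$ generates $w'$ on an input that $\A$ accepts from a state $q$ with $x(q)>0$. Such a state $q$ belongs to the set recorded in $s$, so some hidden word leads $\A$ to $q$ along $v$. The transducer that prints the outputs of $v$ and then runs $\U$ explains $w$ positively.
\end{proof}

\subsection{An observer that sees no inputs}

For a nonempty set $Z$ of infinite words, its \emph{entropy} is $\ent(Z)=\limsup_n\frac1n\log z_n$, where $z_n$ is the number of prefixes of length $n$ of words in $Z$. We use the following consequences of the Perron--Frobenius theorem \cite{LM95}. The adjacency matrix of a component has positive left and right eigenvectors for its spectral radius $\lambda$, and the words read inside the component from any of its states have entropy $\log\lambda$. The entropy of the language of a safety automaton is the maximum of these values over its reachable components.

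\begin{thm}\label{entropy}
Let $\varphi=\True$ and $\Hid=I$, and let $\psi$ be given by a safety automaton $\A$ over $2^I$ that accepts some but not all words. For every admissible class $\F$, a transducer $\T$ hides $\psi$ from the $\F$-observer iff
\[
\ent(L(\T)|_O)\leq\ent(L(\A)).
\]
In particular, in this setting checking is decidable.
\end{thm}

\begin{proof}
Let $\G$ be a safety automaton for $L(\T)|_O$, and assume first that $\T$ hides $\psi$. Apply the Baire argument from Theorem~\ref{collapse} to a reachable component of $\G$ with maximal spectral radius. We get one strategy whose outputs on $L(\A)$ include a set of entropy $\ent(L(\T)|_O)$. These outputs have at most as many prefixes of each length as $L(\A)$ has, and the inequality follows.

Assume now that the inequality holds, and let $w\in L(\T)|_O$. Since $\A$ gets stuck on some finite word, $w$ has a negative explanation as in Theorem~\ref{collapse}. Write $w=vw'$, where $w'$ is read inside a component $\G'$ of $\G$, and $|v|$ is at least the number of states of $\A$. Let $B$ be the adjacency matrix of $\G'$, and let $W$ be that of a reachable component $\A'$ of $\A$ with maximal spectral radius. Their radii satisfy $\lambda_B\leq\lambda_W$.

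We argue as in the proof of Parry's finite equivalence theorem \cite{Par77,LM95}. Let $Z$ be the product of a positive right eigenvector of $B$, as a column, with a positive left eigenvector of $W$, as a row. Then $ZW=\lambda_WZ\geq\lambda_BZ=BZ$, and after scaling, all the entries of $Z$ are at least $1$. The conditions $ZW\geq BZ$ and $Z\geq1$ are linear inequalities with integer coefficients. So they have a rational solution, and hence also an integer one. Its rows form a stock for $\G'$ with respect to $\A'$.

By Lemma~\ref{coding}, some transducer $\U$ outputs $w'$ on a word $x$ that $\A'$ accepts from a state $q$. Let $u$ lead $\A$ to $q$, with $|u|\leq|v|$. Consider the transducer that ignores its first $|u|$ inputs, runs $\U$ on the rest, and prints $v$ followed by the outputs of $\U$, delayed by $|v|-|u|$ steps. On $ux\in L(\A)$ it outputs $w$, so it explains $w$ positively.

Finally, spectral radii of integer matrices are algebraic numbers, and can be compared effectively.
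\end{proof}

\begin{rem}[Secrets that refer to outputs]
Theorem~\ref{entropy} needs the secret to refer only to inputs. Indeed, hide the commands in Section~\ref{sec hard}, let $\T_\M$ copy them to new visible outputs, and add to $\psi_0$ the requirement that the copies are always correct. Lemma~\ref{halts} applies once its transducers copy the commands too. Lemma~\ref{null} applies since a positive explanation must use the observed commands. So for this fixed secret, checking is undecidable with $\varphi=\True$ and $\Hid=I$.
\end{rem}

\section{Directions for Future Research}

We showed that the difficulty of checking privacy is not monotone in the knowledge of the observer. It is decidable when she knows only the specification and when she knows the transducer, and it is $\Sigma^0_1$-complete for the $\FS$-observer, who lies between them.

Our reduction needs a hidden input, and we do not settle the case $\Hid\subseteq O$. There, a strategy has a single computation for each visible input sequence, and a natural starting point is the theory of $\omega$-explorable automata \cite{HIK24}. We also do not know whether Theorem~\ref{collapse} extends to all $\omega$-regular specifications and secrets. Beyond safety, the observations that a strategy explains need not form a closed set, and our upper bound covers only the $\FS$-observer. Lastly, our results do not address synthesis against an observer that knows the transducer, which is a separate question raised in \cite{KLS25}.

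\begin{thebibliography}{CFK{\etalchar{+}}14}
\providecommand{\etalchar}[1]{$^{#1}$}

\bibitem[ABHT20]{ABHT20} S.~Almagor, U.~Boker, P.~Hofman, and P.~Totzke. Parametrized universality problems for one-counter nets. In \emph{Proc.\ CONCUR}, 2020. arXiv:2005.03435.

\bibitem[ACH83]{ACH83} R.~Adler, D.~Coppersmith, and M.~Hassner. Algorithms for sliding block codes. \emph{IEEE Transactions on Information Theory}, 29(1), 1983.

\bibitem[BDG+19]{BDGGG19} N.~Bertrand, M.~Dewaskar, B.~Genest, H.~Gimbert, and A.~A. Godbole. Controlling a population. \emph{Logical Methods in Computer Science}, 15(3), 2019.

\bibitem[BDG+20]{BDGPS20} M.~Boja\'nczyk, L.~Daviaud, B.~Guillon, V.~Penelle, and A.~V. Sreejith. Undecidability of a weak version of MSO+U. \emph{Logical Methods in Computer Science}, 16(1), 2020.

\bibitem[BL69]{BL69} J.~R. B\"uchi and L.~H. Landweber. Solving sequential conditions by finite-state strategies. \emph{Transactions of the AMS}, 138, 1969.

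\bibitem[CFK+14]{CFKMRS14} M.~R. Clarkson, B.~Finkbeiner, M.~Koleini, K.~K. Micinski, M.~N. Rabe, and C.~S\'anchez. Temporal logics for hyperproperties. In \emph{Proc.\ POST}, 2014.

\bibitem[CMGY26]{CMGY26} B.~Cui, Z.~Ma, A.~Giua, and X.~Yin. Opacity enforcing supervisory control with a priori unknown supervisors. arXiv:2604.04070, 2026.

\bibitem[Con72]{Con72} J.~H. Conway. Unpredictable iterations. In \emph{Proc.\ Number Theory Conference}, Boulder, 1972.

\bibitem[DDM10]{DDM10} J.~Dubreil, P.~Darondeau, and H.~Marchand. Supervisory control for opacity. \emph{IEEE Transactions on Automatic Control}, 55(5), 2010.

\bibitem[FHL+20]{FHLST20} B.~Finkbeiner, C.~Hahn, P.~Lukert, M.~Stenger, and L.~Tentrup. Synthesis from hyperproperties. \emph{Acta Informatica}, 57, 2020.

\bibitem[FKSV08]{FKSV08} D.~Fisman, O.~Kupferman, S.~Sheinvald-Faragy, and M.~Y. Vardi. A framework for inherent vacuity. In \emph{Proc.\ Haifa Verification Conference}, 2008.

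\bibitem[Hed69]{Hed69} G.~A. Hedlund. Endomorphisms and automorphisms of the shift dynamical system. \emph{Mathematical Systems Theory}, 3, 1969.

\bibitem[HIK24]{HIK24} E.~Hazard, O.~Idir, and D.~Kuperberg. Explorable parity automata. arXiv:2410.23187, 2024.

\bibitem[KL22]{KL22} O.~Kupferman and O.~Leshkowitz. Synthesis of privacy-preserving systems. In \emph{Proc.\ FSTTCS}, 2022.

\bibitem[KLS25]{KLS25} O.~Kupferman, O.~Leshkowitz, and N.~Shamash Halevy. Synthesis with privacy against an observer. \emph{Logical Methods in Computer Science}, 21(3):12:1--12:26, 2025. arXiv:2411.08635.

\bibitem[LM95]{LM95} D.~Lind and B.~Marcus. \emph{An Introduction to Symbolic Dynamics and Coding}. Cambridge University Press, 1995.

\bibitem[Min67]{Min67} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem[Par77]{Par77} W.~Parry. A finitary classification of topological Markov chains and sofic systems. \emph{Bulletin of the London Mathematical Society}, 9, 1977.

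\bibitem[PR89]{PR89} A.~Pnueli and R.~Rosner. On the synthesis of a reactive module. In \emph{Proc.\ POPL}, 1989.

\bibitem[Skr14]{Skr14} M.~Skrzypczak. Separation property for $\omega$B- and $\omega$S-regular languages. \emph{Logical Methods in Computer Science}, 10(1), 2014.

\bibitem[Tho90]{Tho90} W.~Thomas. Automata on infinite objects. In \emph{Handbook of Theoretical Computer Science, Volume B}. Elsevier, 1990.

\end{thebibliography}

\end{document}
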